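\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,mathtools,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\STP}{\mathrm{STP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\hyp}{\mathrm{hyp}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\codim}{codim}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\sub}[1]{\langle #1\rangle}

\title{Near-optimal solutions of the bi-directed cut formulation of the Steiner Tree Problem can require linear denominators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how large the denominator of a near-optimal solution of the bi-directed cut relaxation (BCR) of the metric Steiner Tree problem must be in the worst case. For every $\varepsilon>0$ there are $\beta>0$ and instances with arbitrarily many nodes $n$, a fixed number of terminals, and integrality gap at least $\frac65-\varepsilon$, in which no feasible point with denominator at most $\beta n$ is cheaper than an optimal tree. Every sub-instance on at most $\beta n$ nodes has gap $1$. With three terminals, the same holds with $\frac{12}{11}$ in place of $\frac65$. Conversely, a denominator $O(n)$ suffices for any fixed accuracy. For every fixed $m$, when the number of terminals is part of the input, the cheapest point with denominator $m$ is NP-hard to approximate within a constant that does not depend on $m$.

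The hypergraphic relaxation behaves differently. Restricting it to denominator $m$ loses a factor of at most $1+\sqrt{2/(\pi m)}$ on every instance, and this error term is optimal up to a logarithmic factor. It follows that the gaps certified by feasible points with denominator $m$ in which each used Steiner node is entered by a single arc, of value $1/m$, have a supremum that converges to the hypergraphic integrality gap as $m$ grows.
\end{abstract}

\section{Introduction}
An instance $G$ of the metric Steiner Tree Problem (STP) consists of a set $V$ of $n$ nodes, a metric $c$ on $V$, and a set $T\subseteq V$ of $t\ge2$ \emph{terminals}. The other nodes are \emph{Steiner nodes}. We write $\STP(G)$ for the least cost of a tree containing $T$. Fix a root $r\in T$ and let $A$ contain both orientations of every edge. The bi-directed cut relaxation (BCR) minimizes $c^\intercal x$ over
\begin{equation}\label{eq:bcr}
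P_{BCR}\coloneqq\{x\in\mathbb R_{\ge0}^A : x(\delta^-(W))\ge1 \text{ for all } W\subseteq V\setminus\{r\},\ W\cap T\neq\emptyset\},
\end{equation}
where $\delta^-(W)$ is the set of arcs entering $W$. We denote the optimal value by $\opt_{BCR}(G)$. The gap of $G$ is $\STP(G)/\opt_{BCR}(G)$, and the integrality gap $\alpha$ is its supremum over all instances.

The value of $\alpha$ is not known. Vicari~\cite{Vic20} proved that instances with $t$ terminals have gaps approaching $6(t-1)/(5t-4)$, so $\alpha\ge\frac65$. Byrka, Grandoni and Traub~\cite{BGT24} obtained the first upper bound below $2$, and Paschmanns and Traub~\cite{PT26} improved it to $1.898$. The stronger hypergraphic relaxation (HYP), recalled in Section~\ref{sec:hyp}, has integrality gap $\alpha_{HYP}\le\ln4$~\cite{GORZ12}.

Bernardelli, Vercesi, Gualandi, Mastrolilli and Gambardella~\cite{BVG24} look for large gaps by enumeration, following earlier work on the Traveling Salesman Problem (TSP). They introduce a strengthening of BCR, the Complete Metric (CM) formulation, and examine instances with few nodes. Their PHI and POQ heuristics list vertices with values in $\{0,1/m\}$, for $m=2$ and $m=4$, in which every Steiner node has indegree one. This raises the question of how much of the relaxation can be seen with few nodes or with a small denominator.

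We say that $x$ has \emph{denominator} $m$ if $mx$ is integral, and define
\[
\opt_m(G)\coloneqq\min\{c^\intercal x : x\in P_{BCR},\ mx\in\mathbb Z^A\}.
\]
Thus $\opt_1(G)=\STP(G)$, and $\opt_m(G)\to\opt_{BCR}(G)$ for each fixed $G$. The quantity $m\cdot\opt_m(G)$ is the least cost of a multidigraph with $m$ arc-disjoint paths from $r$ to each terminal. This is the condition for multicasting $m$ packets with network coding~\cite{ACLY00}; see~\cite{AC04} for the link between coding and $\alpha$.

For the TSP the analogous convergence is uniform. By a theorem of Hershkowitz, Klein and Zenklusen~\cite{HKZ24}, the cut constraints of the subtour relaxation always have a solution with denominator $m$ that is within a factor $1+5/m$ of optimal. We show that convergence is also uniform for HYP, at a slower rate, and that it is not uniform for BCR. Table~\ref{tab:summary} compares the three relaxations.

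\begin{table}[t]
\centering
\caption{Worst-case factor lost by restricting a relaxation to denominator $m$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Relaxation & Factor & Reference\\
\midrule
TSP, cut constraints & at most $1+5/m$ & \cite{HKZ24}\\
STP, hypergraphic & $1+m^{-1/2+o(1)}$ & Theorems~\ref{thm:hyp} and~\ref{thm:rate}\\
STP, bi-directed cut & at least $6/5$ for every $m$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Contributions}
\begin{enumerate}
\item In Theorem~\ref{thm:main} we construct, for every fixed $t\ge3$ and $\varepsilon>0$, instances with gap at least $6(t-1)/(5t-4)-\varepsilon$ and $\opt_m(G)=\STP(G)$ for all $m\le\beta n$, where $\beta=\beta(t,\varepsilon)>0$. All their sub-instances on at most $\beta n$ nodes have gap $1$. Thus Vicari's lower bound, which concerns $m=1$, holds up to a linear denominator. Together with Lemma~\ref{lem:upper}, this shows that for each fixed $0<\varepsilon<\frac15$ the denominator needed for a $(1+\varepsilon)$-optimal point is $\Theta(n)$ in the worst case.
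\item In Theorem~\ref{thm:hard} we prove that there is $\varepsilon_0>0$ such that, for every fixed $m$, approximating $\opt_m$ within $1+\varepsilon_0$ is NP-hard when $t$ is part of the input. The undirected counterpart, with $m$ edge-disjoint paths between terminals, has a $(1+10/m)$-approximation~\cite{HKZ24}.
\item In Theorem~\ref{thm:hyp} we round any hypergraphic solution to denominator $m$, losing a factor of at most $1+\sqrt{2/(\pi m)}$ whatever the size of its components. Theorem~\ref{thm:rate} shows that a loss of $1+\Omega(1/(\sqrt m\log m))$ is unavoidable.
\item In Corollary~\ref{cor:pure} we deduce that the heuristics PHI and POQ, and their versions for larger $m$, never certify a gap above $\alpha_{HYP}$. Feasible points with the same structure at the Steiner nodes certify gaps that approach $\alpha_{HYP}$ at rate $O(1/\sqrt m)$.
\end{enumerate}
We do not improve the numerical bounds on $\alpha$.

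The idea behind Theorem~\ref{thm:main} is that in Vicari's instances the relaxation saves a tiny amount at each of many Steiner nodes. The saving at a node is proportional to the difference between its inflow and its outflow. If the support of a solution is close to a forest, these differences add up to very little. After passing to a random covering graph, every small support is close to a forest.

\paragraph{Outline}
Section~\ref{sec:prelim} collects basic facts on points with a fixed denominator. Section~\ref{sec:linear} presents the instances that need a linear denominator, and Section~\ref{sec:hard} uses them as gadgets for the hardness result. Section~\ref{sec:hyp} treats the hypergraphic relaxation. We close with open questions. The proof of Theorem~\ref{thm:rate} is in Appendix~\ref{app:rate}.

\section{Solutions of BCR with a fixed denominator}\label{sec:prelim}
We also allow a connected graph with positive edge costs as an instance. Routing each arc of its metric closure along a shortest path preserves feasibility, cost and denominator. A graph and its metric closure therefore have the same values of $\STP$, $\opt_{BCR}$ and $\opt_m$.

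For $x\in\mathbb R^A_{\ge0}$, let $\inn(v)$ and $\out(v)$ be the total values of the arcs entering and leaving $v$, and put $\bar x_{uv}\coloneqq x_{uv}+x_{vu}$.

\begin{definition}[Reduced point]
The vector $x$ \emph{supports the demands} $(d_i)_{i\in T\setminus\{r\}}$ if for each $i$ there is an $r$--$i$ flow $f^i\le x$ of value $d_i$. It is \emph{reduced} if these flows can be chosen acyclic and with $x=\max_i f^i$ in every coordinate.
\end{definition}

A point is feasible exactly when it supports unit demands. Every vector dominates a reduced one that supports the same demands. By integrality of flows, a feasible point with denominator $m$ dominates a reduced feasible point with denominator $m$.

\begin{lemma}\label{lem:reduced}
If $x$ is reduced and $v$ is a Steiner node, then $\bar x_{uv}\le\min\{\inn(v),\out(v)\}$ for every neighbor $u$ of $v$.
\end{lemma}
\begin{proof}
If $x_{uv}>0$, take $i$ with $f^i_{uv}=x_{uv}$. Since $f^i$ is acyclic, $f^i_{vu}=0$, and conservation at $v$ gives $x_{uv}\le\out(v)-x_{vu}$. This inequality is trivial if $x_{uv}=0$. In the same way, $x_{vu}\le\inn(v)-x_{uv}$.
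\end{proof}

\begin{observation}
The polytope in~\cite{BVG24} also has the constraints $\bar x_{uv}\le1$. They do not change $\opt_m$, and hence they do not change $\opt_{BCR}$. To see this, let $x$ be minimal among the feasible points with denominator $m$. View $mx$ as a multidigraph, and add a new root $r'$ with $m$ arcs to $r$. By a theorem of Lov\'asz~\cite{Lov73}, some spanning subdigraph preserves the arc-connectivity from $r'$ to every other node $v$ and has exactly that indegree at $v$. By minimality it is the whole digraph, so all indegrees are at most $m$. The set $\{u,v\}$ is entered by at least as many arcs as $u$ is. The number of arcs joining $u$ and $v$ is therefore at most the indegree of $v$.
\end{observation}

A routine sampling argument shows that a linear denominator always suffices.

\begin{lemma}\label{lem:upper}
If $0<\varepsilon\le1$ and $m\ge12(n+\ln(4/\varepsilon))/\varepsilon^2$, then $\opt_m(G)\le(1+\varepsilon)\opt_{BCR}(G)$.
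\end{lemma}
\begin{proof}
Let $x$ be optimal, and let $y_a$, $a\in A$, be independent Poisson variables with means $(1+\varepsilon/2)mx_a$. For each cut in~\eqref{eq:bcr}, the variable $y(\delta^-(W))$ is Poisson with mean at least $(1+\varepsilon/2)m$. It is below $m$ with probability at most $e^{-\varepsilon^2m/12}$. There are fewer than $2^n$ cuts, so $y/m$ is feasible with probability at least $1-\varepsilon/4$. Conditioned on this event, its expected cost is at most $\frac{1+\varepsilon/2}{1-\varepsilon/4}\,c^\intercal x\le(1+\varepsilon)c^\intercal x$.
\end{proof}

\section{Instances that need a linear denominator}\label{sec:linear}
The \emph{sub-instance} induced by a set $U\subseteq V$ with $|U\cap T|\ge2$ has the metric $c$ restricted to $U$ and the terminals $U\cap T$.

\begin{theorem}\label{thm:main}
For every $t\ge3$ and $\varepsilon>0$ there is $\beta>0$ such that, for all sufficiently large $n$, some metric instance $G$ with $n$ nodes and $t$ terminals has the following properties.
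\begin{itemize}
\item[(i)] $\STP(G)\ge\bigl(\frac{6(t-1)}{5t-4}-\varepsilon\bigr)\opt_{BCR}(G)$.
\item[(ii)] $\opt_m(G)=\STP(G)$ for every $m\le\beta n$.
\item[(iii)] Every sub-instance with at most $\beta n$ nodes has gap $1$.
\end{itemize}
\end{theorem}

\subsection{The base graph}
Our base graph is a variant of Vicari's simplex instances~\cite{Vic20}, and the constant in~(i) is his. We give a complete verification, since we will use an explicit feasible point.

Fix an integer $h\ge2$ and put
\[
s\coloneqq3h-2,\qquad L\coloneqq2s\cdot\frac{2h-2}{2h-1},\qquad \eta\coloneqq\frac1{4h-4}.
\]
Every node $v$ will have a position $p(v)\in\mathbb Z_{\ge0}^T$. Terminal $i$ has position $se_i$.

For each triple $J\subseteq T$, the \emph{hexagon} $H_J$ has one Steiner node for each integer vector supported on $J$, with entries in $[0,2h-1]$, whose sum is $s$ (a \emph{lower} node) or $s+1$ (an \emph{upper} node). A lower node $p$ and an upper node $p+e_i$ are joined by an edge of \emph{direction} $i$. For $J=\{i,j,l\}$ define
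\[
Y_{J,i}\coloneqq\{\text{lower nodes with }p_i=2h-1\},\qquad Z_{jl}\coloneqq\{\text{upper nodes with }p_i=0\}.
\]
Both sets have $h$ elements, and the nodes of $Z_{jl}$ satisfy $p_j,p_l\ge h$. The edges of direction $i$ form a matching that misses exactly $Y_{J,i}\cup Z_{jl}$. There are $\binom{3h}2-3\binom h2=3h^2$ lower nodes, so $H_J$ has $9h^2-3h$ edges.

To form the graph $G_1$, take the disjoint union of the hexagons and, for each pair $\{j,l\}$, identify the nodes with equal positions in the copies of $Z_{jl}$. Join each terminal $i$ to all nodes of the sets $Y_{J,i}$ and $Z_{ij}$. Each edge defined so far costs the $\ell_1$ distance between the positions of its ends. Explicitly, hexagon edges cost $1$, and edges from $i$ to $Y_{J,i}$ cost $2h-2$. The two edges from a node of $Z_{ij}$ to $i$ and $j$ cost at least $2h-1$ each and $2s$ together. Finally, join every two terminals by a \emph{direct edge} of cost $L$. The graph does not depend on the choice of the root.

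\begin{lemma}\label{lem:point}
Let $\mu\coloneqq1/\bigl(h\binom t2\bigr)$. The non-direct edges of $G_1$ can be oriented so that giving each resulting arc the value $\mu$ yields a feasible point. Its cost is $(5t-4)h-3t+2$.
\end{lemma}
\begin{proof}
We find an orientation with $h\binom t2$ arc-disjoint walks from each terminal $i\ne r$ to $r$, and then reverse it.

Edges at $r$ point into $r$, and edges at the other terminals point away from them. In a hexagon with $r\in J$, edges of direction $r$ point up and all others point down. A hexagon with $r\notin J$ consists of the two middle levels of a product of three chains, so a symmetric chain decomposition~\cite{BEK51} gives it a perfect matching. The matching edges point up and all others point down. For a terminal $i\ne r$ we use three families of walks.

(a) Let $j,l\notin\{i,r\}$ be distinct. In $H_{\{i,j,l\}}$, the symmetric difference of the perfect matching and the edges of direction $i$ contains $h$ disjoint directed paths from $Y_{\{i,j,l\},i}$ onto $Z_{jl}$. Continue each of them in $H_{\{j,l,r\}}$ by repeating the steps $-e_j,+e_r,-e_l,+e_r$, stopping after the $2h$-th downward step. This is possible because $p_j,p_l\ge h$ on $Z_{jl}$. The continuations are disjoint translates of each other, and they end in $Y_{\{j,l,r\},r}$. Adding the edges at $i$ and $r$ gives $h$ walks.

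(b) Let $j\notin\{i,r\}$ and $J=\{i,j,r\}$. For each $a\in\{0,\dots,2h-1\}$, the nodes of $H_J$ with $p_j=a$ form a directed path with steps $-e_i$ and $+e_r$. It runs from $Y_{J,i}$ to $Y_{J,r}$ if $a<h$, and from $Z_{ij}$ to $Z_{jr}$ if $a\ge h$. This gives $2h$ walks.

(c) Each node of $Z_{ir}$ gives a walk with two arcs.

Different choices of $\{j,l\}$ in~(a) and of $j$ in~(b) use different hexagons, and no edge at $i$ or $r$ is used twice. The number of walks is $h\binom{t-2}2+2h(t-2)+h=h\binom t2$. The cost of the point is
\[
\mu\left[\binom t3\bigl(9h^2-3h+3h(2h-2)\bigr)+\binom t2\,2sh\right]=(t-2)(5h-3)+6h-4,
\]
as claimed.
\end{proof}

\subsection{Sparse solutions are no cheaper than trees}
An \emph{$N$-lift} $G_N$ of $G_1$ has the same terminals and direct edges, and $N$ copies of each Steiner node. An edge between two Steiner nodes becomes a perfect matching between their copies. An edge between a terminal and a Steiner node becomes $N$ edges, one to each copy. Copies keep their positions and costs.

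A flow in $G_1$ lifts to a flow of the same value in $G_N$: divide the value of each non-direct arc equally among its copies. Conversely, summing over copies projects flows from $G_N$ to $G_1$. Hence $\opt_{BCR}(G_N)=\opt_{BCR}(G_1)$.

\begin{definition}[Sparse vector]
A vector $x$ on the arcs of $G_N$ is \emph{sparse} if every set $S$ of Steiner nodes spans at most $(1+\eta)|S|$ edges $e$ with $\bar x_e>0$.
\end{definition}

\begin{lemma}\label{lem:sparse}
In any lift and for any choice of the root, a sparse vector $x$ that supports the demands $(d_i)$ satisfies $c^\intercal x\ge L\sum_i d_i$.
\end{lemma}
\begin{proof}
We may assume that $x$ is reduced. For $k=0,1,2$, let $X_k$ be the sum of $\bar x_e$ over the edges with exactly $k$ Steiner ends. Let $C$ be the cost of $x$ on the non-direct edges. Then $c^\intercal x=C+LX_0$ and $C\ge(2h-2)X_1+X_2$.

For each terminal $i\ne r$, the flow $f^i\le x$ gives
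\[
sd_i=\sum_{(u,v)}f^i_{uv}\bigl(p_i(v)-p_i(u)\bigr)\le\sum_{(u,v)}x_{uv}\bigl(p_i(v)-p_i(u)\bigr)^+.
\]
Sum over $i$, add the nonnegative terms for coordinate $r$, and use $2a^+=|a|+a$. The coordinates of a position add up to $s+1$ at upper nodes and to $s$ elsewhere, so
\begin{equation}\label{eq:potential}
2s\sum_id_i\le C+2sX_0+\sum_{v\text{ upper}}\bigl(\inn(v)-\out(v)\bigr).
\end{equation}
This is the simplex embedding bound of~\cite{CDV11,Vic20}. We now use sparsity to control its last term.

For a Steiner node $v$, let $M_v\coloneqq\max_u\bar x_{uv}$. By Lemma~\ref{lem:reduced}, the number $\inn(v)+\out(v)-2M_v$ is nonnegative and is at least $\inn(v)-\out(v)$. Hence the last term of~\eqref{eq:potential} is at most
\[
\sum_{v\notin T}\bigl(\inn(v)+\out(v)-2M_v\bigr)=X_1+2X_2-2\sum_{v\notin T}M_v .
\]
For $\theta>0$, an edge $e$ between Steiner nodes with $\bar x_e>\theta$ has both ends in $S_\theta\coloneqq\{v\notin T:M_v>\theta\}$. There are at most $(1+\eta)|S_\theta|$ such edges. Integrating over $\theta$ gives $X_2\le(1+\eta)\sum_vM_v$, and so $\sum_vM_v\ge(1-\eta)X_2$. The last term of~\eqref{eq:potential} is therefore at most $X_1+2\eta X_2\le C/(2h-2)$. Multiplying~\eqref{eq:potential} by $(2h-2)/(2h-1)$ yields $L\sum_id_i\le C+LX_0$.
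\end{proof}

Trees are sparse. It follows that any two terminals of $G_N$ are at distance $L$, and that $\STP(G_N)=L(t-1)$.

\subsection{Choosing the lift}
The next lemma is the usual first-moment bound on small subgraphs, as in~\cite{Erd62}, applied to random lifts~\cite{AL02}.

\begin{lemma}\label{lem:lift}
There is $\beta_0=\beta_0(t,h)>0$ such that, for every $N$, some $N$-lift has the following property: every set $S$ of at most $\beta_0N$ Steiner nodes spans at most $(1+\eta)|S|$ edges.
\end{lemma}
\begin{proof}
Let $\nu$ be the number of Steiner nodes of $G_1$, and choose $\beta_0\le\frac16$ with $e^3\nu\beta_0^{\eta}\le\frac13$. Pick the perfect matchings independently and uniformly at random. For $1\le k\le\beta_0N$ put $q\coloneqq\lfloor(1+\eta)k\rfloor+1$, so that $k\le q\le3k\le N/2$. Any $q$ prescribed pairs of Steiner nodes are all edges with probability at most $(2/N)^q$. The probability that some $k$ Steiner nodes span at least $q$ edges is thus at most
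\[
\binom{\nu N}{k}\binom{\binom k2}{q}\Bigl(\frac2N\Bigr)^q
\le\Bigl(\frac{e\nu N}k\Bigr)^k\Bigl(\frac{ek}N\Bigr)^{(1+\eta)k}
\le\bigl(e^3\nu\beta_0^\eta\bigr)^k\le3^{-k}.
\]
These bounds sum to less than $1$.
\end{proof}

From now on, $G_N$ denotes such a lift. Every vector whose support touches at most $\beta_0N$ Steiner nodes of $G_N$ is sparse.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be the metric closure of $G_N$. It has $n=t+\nu N$ nodes. Other values of $n$ are obtained by attaching fewer than $\nu$ pendant Steiner nodes to a terminal. Acyclic flows never visit these nodes, so we ignore them.

(i) By Lemma~\ref{lem:point}, the gap of $G$ is at least $L(t-1)/((5t-4)h-3t+2)$. Since $L/h\to6$, property~(i) holds for a large enough $h$, which we now fix.

(ii) Let $x$ be a feasible point of $G_N$ with denominator $m$ and cost less than $L(t-1)$. Every edge costs at least $1$, so the support of $x$ touches at most $2mL(t-1)$ nodes. If $m\le\beta_0N/(2L(t-1))$, then $x$ is sparse, contradicting Lemma~\ref{lem:sparse}.

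(iii) Paths from Steiner nodes to terminals lift from $G_1$ to $G_N$. Hence the diameter of $G$ is at most an integer $R$ that does not depend on $N$. Take a feasible point of the sub-instance induced by $U$, and route its arcs along shortest paths of $G_N$. If a path meets two terminals, we may let it pass from its first terminal to its last by their direct edge. Every Steiner node used is then within $R$ steps of $U$ in the subgraph induced by the Steiner nodes. That subgraph has maximum degree at most $2t$, so at most $(2t)^{R+1}|U|$ Steiner nodes are used. If this number is at most $\beta_0N$, Lemma~\ref{lem:sparse} shows that the point costs at least $L(|U\cap T|-1)$. This is the cost of a spanning tree on $U\cap T$.

Both thresholds are linear in $N$, and hence in $n$.
\end{proof}

\begin{observation}\label{obs:cm}
The CM formulation of~\cite{BVG24} adds the constraints $\inn(r)=0$, $\inn(v)\le1$ for $v\neq r$, and $\out(v)\ge2\,\inn(v)$ for $v\notin T$. It inherits the need for a linear denominator, with a smaller constant.

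Take $t=3$ and $h=8$, so that the point of Lemma~\ref{lem:point} costs $81<2L$. Add $q\coloneqq162/\mu$ new terminals to $G$, each at distance $R$ from all other nodes. Extend the lifted point by an arc of value $2\,\inn(v)/q$ from each Steiner node $v$ to each new terminal. Complete the inflow of each new terminal to $1$ by an arc from $r$. In $G_1$ the amounts $2\,\inn(v)/q$ add up to at most $\mu$, and every Steiner node is reachable from $r$ in the support. These amounts can therefore be sent from $r$ simultaneously, and the same is true in the lift. We obtain a CM point of cost at most $81+qR$.

Every feasible BCR point of the enlarged instance pays at least $qR$ for the arcs entering the new terminals. Deleting these arcs and merging the new terminals with $r$ gives a feasible point of $G$, without raising the cost of any other arc. Hence every point with denominator at most $\beta n$ costs at least $2L+qR$.
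\end{observation}

\section{Hardness of approximation for fixed \texorpdfstring{$m$}{m}}\label{sec:hard}
We use the following form of the hardness of Set Cover. It is Feige's reduction~\cite{Fei98} with constant parameters; see also~\cite{FLT04}. \emph{For every constant $C$ there is an integer $k$ such that, given a family of $k$-element sets covering a ground set of size $kq$, it is NP-hard to distinguish the case in which $q$ of the sets form a cover (\textsc{yes}) from the case in which every cover has more than $Cq$ sets (\textsc{no}).} By duplicating all elements, we may take $k$ even.

\begin{theorem}\label{thm:hard}
There is $\varepsilon_0>0$ such that, for every fixed $m\ge1$, it is NP-hard to approximate $\opt_m$ within a factor $1+\varepsilon_0$ on metric instances with arbitrarily many terminals.
\end{theorem}
\begin{proof}
\emph{The gadget.} Take $G_1$ with $h=8$ and terminals $r,1,2$. Put $\lambda\coloneqq\opt_{BCR}(G_1)\le81$ and $\kappa\coloneqq2L-\lambda>0$. Let $m_*$ be a denominator of an optimal point of $G_1$, and put $\theta\coloneqq\beta_0/(4m_*)$. These are absolute constants. Given $m$, let $\Gamma\coloneqq G_N$ with $N\coloneqq\max\{1,\lfloor m/m_*\rfloor\}$, so that $m\le2m_*N$.

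Suppose that a vector $x$ on $\Gamma$ supports demands $d_1,d_2$, and let $d\coloneqq(d_1+d_2)/2$. We have the following three facts.
\begin{itemize}
\item[(a)] $c^\intercal x\ge\lambda d$. Indeed, project $x$ to $G_1$ and average it with its image under the symmetry that exchanges terminals $1$ and $2$. The result supports the demands $d,d$.
\item[(b)] If $x$ has denominator $m$ and $c^\intercal x\le\theta$, then $c^\intercal x\ge2Ld$. Indeed, $x$ touches at most $2\theta m\le\beta_0N$ nodes, so Lemma~\ref{lem:sparse} applies.
\item[(c)] $\opt_m(\Gamma)\le\min\{2L,\ \lambda+2Lm_*/m\}$. The first bound is the cost of a tree, and it implies the second if $m<m_*$. Otherwise, scale the lifted optimal point by $Nm_*/m$ and put the missing value $1-Nm_*/m$ on both direct arcs leaving $r$.
\end{itemize}

\emph{The reduction.} For each set $S$ of a Set Cover instance take a copy $\Gamma_S$ of $\Gamma$, and identify the roots of all copies. Call the nodes $1$ and $2$ of $\Gamma_S$ its \emph{ports}. Split $S$ into two halves, and join each port to the elements of one half by edges of cost $L$. The terminals of the new instance are $r$ and the elements. For fixed $m$ the construction has polynomial size. In the \textsc{yes} case,
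\begin{equation}\label{eq:yes}
\opt_m\le Lkq+q\cdot\opt_m(\Gamma).
\end{equation}

Consider any feasible point with denominator $m$. An arc from an element to a port can be replaced by the direct arc from $r$ to that port, at the same cost. We may therefore assume that no arc leaves an element. Let $C_S$ be the cost inside $\Gamma_S$, and let $d_S$ be the average of the maximum flow values from $r$ to its two ports. The total cost is at least $Lkq+\sum_SC_S$. For each element, the maximum flow values to the adjacent ports add up to at least $1$. Consequently, if $j$ elements belong to no set outside a subfamily $\mathcal F$, then
\begin{equation}\label{eq:cover}
k\sum_{S\in\mathcal F}d_S\ge j .
\end{equation}
In particular, $\sum_Sd_S\ge q$.

\emph{Large $m$.} Use the Set Cover instances for $C\coloneqq3L/\theta+1$, with the corresponding $k$, and let $m\ge m_1\coloneqq4Lkm_*/\kappa$. We claim that $\sum_SC_S\ge(\lambda+\kappa/k)q$ in the \textsc{no} case. We may suppose that $\sum_SC_S\le3Lq$. Then at most $(C-1)q$ sets have $C_S>\theta$. They leave at least $q$ elements uncovered, since otherwise they would extend to a cover with at most $Cq$ sets. By~\eqref{eq:cover}, the remaining sets have $\sum d_S\ge q/k$. Facts~(a) and~(b) give
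\[
\sum_SC_S\ge\lambda\sum_Sd_S+\kappa\sum_{S:\,C_S\le\theta}d_S\ge\Bigl(\lambda+\frac\kappa k\Bigr)q .
\]
By~(c) and~\eqref{eq:yes}, the optima in the two cases differ by at least $\kappa q/(2k)$, and the \textsc{yes} optimum is at most $L(k+2)q$.

\emph{Small $m$.} For $m<m_1$, use instead the instances for $C'\coloneqq3Lm_1$, with the corresponding $k'$. The sets with $d_S>0$ form a cover, and each of them has $C_S\ge1/m$. Hence $\sum_SC_S\ge3Lq$ in the \textsc{no} case. The optima in the two cases differ by at least $Lq$, and the \textsc{yes} optimum is at most $L(k'+2)q$.

Any positive $\varepsilon_0<\min\{\kappa/(2Lk(k+2)),\,1/(k'+2)\}$ proves the theorem.
\end{proof}

\section{Denominators for the hypergraphic formulation}\label{sec:hyp}
A \emph{component} is a set $K\subseteq T$ with $|K|\ge2$, and $c(K)$ is the least cost of a tree containing it. For a partition $\cP$ of $T$, let $\cP(K)$ be the set of parts that meet $K$. The hypergraphic relaxation minimizes $\sum_Kc(K)z_K$ over the vectors $z\ge0$ with
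\begin{equation}\label{eq:hyp}
\sum_Kz_K\bigl(|\cP(K)|-1\bigr)\ge|\cP|-1\qquad\text{for every partition $\cP$ of $T$}.
\end{equation}
See~\cite{CKP10} for its equivalent forms. The usual restriction to trees whose terminals are leaves gives the same value, as one sees by splitting trees at their terminals. We write $\opt_{HYP}(G)$ for the optimum, and $\hyp_m(G)$ for the optimum over solutions with denominator $m$.

Suppose that a \emph{tail} is chosen in each component. We say that $K$ \emph{enters} $U\subseteq T$ if it meets $U$ and its tail is outside $U$. If every nonempty $U\subseteq T\setminus\{r\}$ is entered by weight at least $1$, then summing over the parts that avoid $r$ gives~\eqref{eq:hyp}. The orientation theorem of Frank, Kir\'aly and Kir\'aly~\cite{FKK03} is an integral converse: \emph{if $z$ satisfies~\eqref{eq:hyp} and has denominator $m$, then tails can be chosen for the $mz_K$ copies of each $K$ so that every nonempty $U\subseteq T\setminus\{r\}$ is entered by at least $m$ copies.} Orient a cheapest tree for each copy away from its tail and give its arcs the value $1/m$. The sum of these vectors lies in $P_{BCR}$, so
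\begin{equation}\label{eq:orient}
\opt_m(G)\le\hyp_m(G).
\end{equation}

\begin{theorem}\label{thm:hyp}
For every instance $G$ and every $m\ge1$,
\[
\hyp_m(G)\le\Bigl(1+\sqrt{\tfrac2{\pi m}}\Bigr)\opt_{HYP}(G).
\]
\end{theorem}

\subsection{Rounding to a prescribed denominator}
We sample components in proportion to their values, as in~\cite{BGRS13}, and repair the sample with edges of a minimum spanning tree. The analysis uses the Poisson clocks of~\cite{CCPV07}. The closest earlier result is that of Chekuri, Song and Zhang~\cite{CSZ24}, who obtained the corresponding Poisson bound for the $m$-fold union of a matroid. There each sampled element has rank one, whereas a component can have any rank. We handle this by working with linear subspaces in place of partitions.

For $K\subseteq T$, let $\sub K$ be the span of $\{e_i-e_j:i,j\in K\}$ in $\mathbb F_2^T$. A function $g$ on the subspaces of $\sub T$ is \emph{submodular} if $g(X)+g(X')\ge g(X+X')+g(X\cap X')$ for all $X,X'$. The proof of the next lemma splits along a tight constraint, as is done for Brascamp--Lieb inequalities~\cite{BCCT08}.

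\begin{lemma}\label{lem:shearer}
If $z\ge0$ satisfies~\eqref{eq:hyp} and $g$ is nondecreasing and submodular with $g(0)=0$, then $\sum_Kz_K\,g(\sub K)\ge g(\sub T)$.
\end{lemma}
\begin{proof}
We use induction on $t$. The left side is linear in $z$ with nonnegative coefficients, so we may assume that $z$ is a vertex of the feasible region.

Suppose that no partition with $1<|\cP|<t$ is tight; this includes the case $t=2$. Then $z$ has a single nonzero coordinate. Feasibility forces it to be $z_T\ge1$, and we are done.

Otherwise, take such a tight partition $\cP$ and a part $P$ with $|P|\ge2$. Refine $\cP$ by any partition of $P$, and subtract the equality for $\cP$ from the inequality for the refinement. This shows that the sets $K\cap P$, with weights $z_K$, are feasible for the terminal set $P$. The images of the sets $K$ are also feasible for the terminal set $T/P$ obtained by contracting $P$, and $\sub{T/P}$ is naturally $\sub T/\sub P$. Since $\sub{K\cap P}\subseteq\sub K\cap\sub P$, we have
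\[
g(\sub K)\ge g(\sub{K\cap P})+\bigl[g(\sub K+\sub P)-g(\sub P)\bigr].
\]
Multiply by $z_K$ and sum. By induction on $P$, the first terms contribute at least $g(\sub P)$. By induction on $T/P$, the brackets contribute at least $g(\sub T)-g(\sub P)$.
\end{proof}

For subspaces $X,Y$ of $\sub T$, let $\rho(X,Y)\coloneqq\dim(X+Y)-\dim Y$. Dimension is modular and $(X\cap X')+(Y\cap Y')\subseteq(X+Y)\cap(X'+Y')$, so
\begin{equation}\label{eq:joint}
\rho(X,Y)+\rho(X',Y')\ge\rho(X+X',Y+Y')+\rho(X\cap X',Y\cap Y').
\end{equation}
For a multiset $\cS$ of subspaces, an integer $j\ge0$ and a subspace $B$, define
\[
\varphi_j(\cS,Y)\coloneqq j\codim Y-\sum_{X\in\cS}\rho(X,Y),\qquad
D_j^B(\cS)\coloneqq\max_{Y\supseteq B}\varphi_j(\cS,Y),
\]
with codimension taken in $\sub T$. The \emph{deficiency} $D^B_j(\cS)$ is a nonnegative integer, and $D_0^B=0$. By~\eqref{eq:joint}, the function $-\varphi_j(\cS,\cdot)$ is submodular.

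For $Y=\sum_{P\in\cP}\sub P$ we have $\codim Y=|\cP|-1$ and $\rho(\sub K,Y)=|\cP(K)|-1$. Hence a multiset of components whose subspaces have $D^0_m=0$ satisfies~\eqref{eq:hyp} when each member gets weight $1/m$.

\begin{lemma}\label{lem:poisson}
Let $z\ge0$ satisfy~\eqref{eq:hyp}. Let copies of $\sub K$ arrive according to independent Poisson processes of rates $z_K$, and let $\cS_\tau$ be the multiset that has arrived by time $\tau$. Then, for every subspace $B$,
\[
\mathbb E\,D_m^B(\cS_m)\le\sqrt{\frac m{2\pi}}\,\codim B .
\]
\end{lemma}
\begin{proof}
Fix $\cS$ and $j\ge1$. The decrease of the deficiency caused by adding a subspace $X$ is
\[
g(X)\coloneqq D_j^B(\cS)-D_j^B(\cS\uplus\{X\})=D_j^B(\cS)+\min_{Y\supseteq B}\bigl[\rho(X,Y)-\varphi_j(\cS,Y)\bigr].
\]
This function is nondecreasing and $g(0)=0$. It is also submodular: if $Y$ and $Y'$ attain the minimum for $X$ and $X'$, use $Y+Y'$ for $X+X'$ and $Y\cap Y'$ for $X\cap X'$, and apply~\eqref{eq:joint}. Since $\rho(\sub T,Y)=\codim Y$, we have $g(\sub T)=D_j^B(\cS)-D_{j-1}^B(\cS)$.

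Put $F_j(\tau)\coloneqq\mathbb E\,D_j^B(\cS_\tau)$. Then $-F_j'(\tau)$ is the expectation of $\sum_Kz_K\,g(\sub K)$ at $\cS=\cS_\tau$, so Lemma~\ref{lem:shearer} gives
\[
F_j'\le F_{j-1}-F_j,\qquad F_j(0)=j\codim B,\qquad F_0=0 .
\]
Let $N_\tau$ be a Poisson variable with mean $\tau$. The functions $\mathbb E(j-N_\tau)^+\codim B$ satisfy the same relations with equality. Multiplying by $e^\tau$ and integrating shows, by induction on $j$, that they dominate $F_j$. Finally, $\mathbb E(m-N_m)^+=m^{m+1}e^{-m}/m!\le\sqrt{m/(2\pi)}$ by Stirling's bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Take an optimal $z$ and sample $\cS_m$. Its components have expected cost $m\cdot\opt_{HYP}(G)$. Fix a minimum spanning tree on $T$, of cost $\mathrm{mst}$, and regard its edges as components. For $\theta\ge0$, let $B_\theta$ be the sum of the subspaces $\sub e$ over the tree edges $e$ of cost at most $\theta$. Then $\int_0^\infty\codim B_\theta\,d\theta=\mathrm{mst}$.

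Start from $\cS=\cS_m$. While $D_m^0(\cS)>0$, add a copy of the cheapest tree edge that lowers $D^0_m(\cS)$. An edge $e$ fails to lower it exactly when some maximizer of $\varphi_m(\cS,\cdot)$ contains $\sub e$. By submodularity, the maximizers are closed under sums. Therefore, if all tree edges of cost at most $\theta$ fail, some maximizer contains $B_\theta$, and
\[
D^0_m(\cS)=D^{B_\theta}_m(\cS)\le D^{B_\theta}_m(\cS_m).
\]
For large $\theta$ the right side is $0$, so a suitable edge exists at every step. Applying the same inequality just before the first edge of cost above $\theta$ is added, we see that at most $D^{B_\theta}_m(\cS_m)$ such edges are added in total.

The added edges thus cost at most $\int_0^\infty D_m^{B_\theta}(\cS_m)\,d\theta$. By Lemma~\ref{lem:poisson}, the expectation of this integral is at most $\sqrt{m/(2\pi)}\,\mathrm{mst}$. Dividing the final multiset by $m$ gives
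\[
\hyp_m(G)\le\opt_{HYP}(G)+\frac{\mathrm{mst}}{\sqrt{2\pi m}} .
\]
The standard bounds $\mathrm{mst}\le2\,\opt_{BCR}(G)\le2\,\opt_{HYP}(G)$~\cite{GB93,CKP10} complete the proof.
\end{proof}

The exponent $\frac12$ cannot be improved, even if all BCR points with denominator $m$ are allowed.

\begin{theorem}\label{thm:rate}
For every $m\ge1$ there is an instance $G$ with
\[
\hyp_m(G)\ge\opt_m(G)\ge\Bigl(1+\frac1{10\sqrt m\,(33+4\log_2m)}\Bigr)\opt_{HYP}(G).
\]
\end{theorem}
The proof is given in Appendix~\ref{app:rate}.

\subsection{Consequences for the enumeration of pure vertices}
\begin{definition}[Tree-like point]
A point $x\in P_{BCR}$ is \emph{$m$-tree-like} if it has denominator $m$ and every Steiner node in its support is entered by exactly one arc, of value $1/m$. Let $\sigma_m$ be the supremum of $\STP(G)/c^\intercal x$ over all metric instances $G$ and all their $m$-tree-like points $x$.
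\end{definition}

The vertices produced by the PHI and POQ heuristics of~\cite{BVG24} are $2$-tree-like and $4$-tree-like, respectively. The upper bound below applies to them. The lower bound concerns all tree-like points, which need not be vertices.

\begin{corollary}\label{cor:pure}
For every $m\ge1$,
\[
\frac{\alpha_{HYP}}{1+\sqrt{2/(\pi m)}}\le\sigma_m\le\alpha_{HYP}.
\]
\end{corollary}
\begin{proof}
For the upper bound, we may assume that $x$ is reduced. By Lemma~\ref{lem:reduced}, the arcs of its support that leave Steiner nodes also have value $1/m$. Thus $x$ is a sum of out-trees of weight $1/m$. Each begins with a single arc from a terminal, its tail, has Steiner nodes in its interior, and has terminals at its leaves, possibly with repetitions. No two of these trees share a Steiner node.

Given a nonempty $U\subseteq T\setminus\{r\}$, let $W$ consist of $U$ and the Steiner nodes of all trees that meet $U$. The arcs entering $W$ are precisely the first arcs of the trees that meet $U$ and have their tail outside $U$. Hence the terminal sets of the trees enter $U$ with weight at least $1$. They satisfy~\eqref{eq:hyp}, and so $c^\intercal x\ge\opt_{HYP}(G)$.

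For the lower bound, take the oriented trees used for~\eqref{eq:orient} and give each tree its own copies of its Steiner nodes. Add $\xi>0$ to the distance between every two distinct nodes, so that the enlarged instance is metric. This does not decrease $\STP$. The resulting point is $m$-tree-like, and its cost tends to $\hyp_m(G)$ as $\xi\to0$. Now apply Theorem~\ref{thm:hyp}.
\end{proof}

\section{Conclusion and future works}
We have compared two relaxations of the STP through the denominators of their near-optimal solutions. For the hypergraphic relaxation, a denominator $O(1/\varepsilon^2)$ gives accuracy $\varepsilon$ on every instance. For BCR, a gap arbitrarily close to $\frac65$ can be absent from all points with sublinear denominator and from all sub-instances of sublinear size.

Three questions remain. First, let $\gamma_m\coloneqq\sup_G\opt_m(G)/\opt_{BCR}(G)$, so that $\gamma_1=\alpha$. Theorems~\ref{thm:main} and~\ref{thm:hyp} give
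\[
\frac65\le\liminf_{m\to\infty}\gamma_m\le\limsup_{m\to\infty}\gamma_m\le\sup_G\frac{\opt_{HYP}(G)}{\opt_{BCR}(G)},
\]
and the last quantity is at most $\frac{12}7$ by~\cite{PT26}. Does $\gamma_m$ converge to this worst-case ratio between the two relaxations? Second, Theorem~\ref{thm:main} concerns particular instances. It does not exclude that $\alpha$ is approached, on other instances, by points with one fixed denominator. Can this be ruled out? Third, can the logarithmic factor between Theorems~\ref{thm:hyp} and~\ref{thm:rate} be removed?

\begin{thebibliography}{BVG+24}
\bibitem[AC04]{AC04} A. Agarwal and M. Charikar. On the advantage of network coding for improving network throughput. In \emph{IEEE Information Theory Workshop}, 2004.
\bibitem[ACLY00]{ACLY00} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. \emph{IEEE Trans. Inform. Theory} 46, 2000.
\bibitem[AL02]{AL02} A. Amit and N. Linial. Random graph coverings I: General theory and graph connectivity. \emph{Combinatorica} 22, 2002.
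\bibitem[BCCT08]{BCCT08} J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17, 2008.
\bibitem[BD97]{BD97} A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. \emph{SIAM J. Comput.} 26, 1997.
\bibitem[BEK51]{BEK51} N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. \emph{Nieuw Arch. Wiskunde} 23, 1951.
\bibitem[BGRS13]{BGRS13} J. Byrka, F. Grandoni, T. Rothvo\ss, and L. Sanit\`a. Steiner tree approximation via iterative randomized rounding. \emph{J. ACM} 60, 2013.
\bibitem[BGT24]{BGT24} J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In \emph{FOCS}, 2024. arXiv:2407.19905.
\bibitem[BVG+24]{BVG24} A. M. Bernardelli, E. Vercesi, S. Gualandi, M. Mastrolilli, and L. M. Gambardella. Lower bounds for the integrality gap of the bi-directed cut formulation of the Steiner Tree Problem. arXiv:2405.13773, 2024.
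\bibitem[CCPV07]{CCPV07} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. In \emph{IPCO}, 2007.
\bibitem[CDV11]{CDV11} D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. \emph{Math. Program.} 130, 2011.
\bibitem[CKP10]{CKP10} D. Chakrabarty, J. K\"onemann, and D. Pritchard. Hypergraphic LP relaxations for Steiner trees. In \emph{IPCO}, 2010. arXiv:0910.0281.
\bibitem[CSZ24]{CSZ24} C. Chekuri, J. Song, and W. Zhang. Contention resolution for the $\ell$-fold union of a matroid via the correlation gap. In \emph{SOSA}, 2024.
\bibitem[Erd62]{Erd62} P. Erd\H os. On circuits and subgraphs of chromatic graphs. \emph{Mathematika} 9, 1962.
\bibitem[Fei98]{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
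\bibitem[FKK03]{FKK03} A. Frank, T. Kir\'aly, and Z. Kir\'aly. On the orientation of graphs and hypergraphs. \emph{Discrete Appl. Math.} 131, 2003.
\bibitem[FLT04]{FLT04} U. Feige, L. Lov\'asz, and P. Tetali. Approximating min sum set cover. \emph{Algorithmica} 40, 2004.
\bibitem[GB93]{GB93} M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. \emph{Math. Program.} 60, 1993.
\bibitem[GORZ12]{GORZ12} M. X. Goemans, N. Olver, T. Rothvo\ss, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In \emph{STOC}, 2012. arXiv:1111.7280.
\bibitem[HKZ24]{HKZ24} D. E. Hershkowitz, N. Klein, and R. Zenklusen. Ghost value augmentation for $k$-edge-connectivity. In \emph{STOC}, 2024. arXiv:2311.09941.
\bibitem[Lov73]{Lov73} L. Lov\'asz. Connectivity in digraphs. \emph{J. Combin. Theory Ser. B} 15, 1973.
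\bibitem[PT26]{PT26} P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.
\bibitem[Vic20]{Vic20} R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
We use many copies of the binary tree of Borchers and Du~\cite{BD97}, in which all levels have the same total cost. Each copy makes a choice between two terminals at every leaf. The uniform average of the copies nearly balances these choices, and we show that a point with denominator $m$ must pay either for imbalance or for switching between copies.

\paragraph{The instance}
Let $M$ be the power of two with $64m\le M<128m$, let $\mathbb F$ be the field with $M$ elements, and put $d\coloneqq4\log_2M$. Label the $2^d$ leaves of a complete binary tree by the polynomials $\ell$ of degree at most $3$ over $\mathbb F$. Fix a nonzero additive map $\psi\colon\mathbb F\to\mathbb F_2$ and set $\chi_\ell(\omega)\coloneqq(-1)^{\psi(\ell(\omega))}$. For a uniformly random leaf $\ell$, the signs $\chi_\ell(\omega)$, $\omega\in\mathbb F$, are uniform and four-wise independent.

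Let $n_w$ be the number of leaves below a tree node $w$, with $n_\ell=1$ for a leaf. For each $\omega\in\mathbb F$ take a copy of the tree, on Steiner nodes $(\omega,w)$. The edge from $(\omega,w)$ to its parent costs $n_w$, where the parent of each copy of the top node $w_0$ is the root $r$.

For each leaf $\ell$, add three terminals $a_\ell,b_\ell^+,b_\ell^-$ and a Steiner node $o_\ell$ adjacent to all three. Join $(\omega,\ell)$ to $a_\ell$ and to the one of $b_\ell^\pm$ whose sign is $\chi_\ell(\omega)$. All these edges cost $1$. Put $\Lambda\coloneqq2^d(d+\frac92)$.

\paragraph{A hypergraphic solution}
Give weight $1/M$ and tail $r$ to the component formed by the terminals adjacent to each copy of the tree. It costs at most $2^d(d+3)$. Let $\bar\chi_\ell\coloneqq\frac1M\sum_\omega\chi_\ell(\omega)$. Give weight $(1+|\bar\chi_\ell|)/2$ and tail $a_\ell$ to the component $\{a_\ell,b^+_\ell,b^-_\ell\}$, which costs at most $3$.

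Let $U\subseteq T\setminus\{r\}$ be nonempty. If $U$ contains some $a_\ell$, all $M$ large components enter it. Otherwise $U$ contains some $b^\pm_\ell$, and it is entered by weight at least $(1\pm\bar\chi_\ell)/2+(1+|\bar\chi_\ell|)/2\ge1$. The solution is therefore feasible. The average of $\bar\chi_\ell^2$ over the leaves is $1/M$, so
\begin{equation}\label{eq:hypupper}
\opt_{HYP}(G)\le\Lambda+\frac32\sum_\ell|\bar\chi_\ell|\le\Lambda+\frac3{16}\cdot\frac{2^d}{\sqrt m}\le2^d(d+5).
\end{equation}

\paragraph{Points with denominator $m$}
Let $x$ be a reduced feasible point with denominator $m$. Let $y_w(\omega)$ be the value of the arc from the parent of $(\omega,w)$ to $(\omega,w)$, and let $u_w$ be the total value, over all $\omega$, of the opposite arcs. The cut around everything at or below $w$ shows that $e_w\coloneqq\|y_w\|_1-1\ge0$.

Fix a leaf $\ell$, and let $y^+$ and $y^-$ be the sums of $y_\ell(\omega)$ over the $\omega$ with $\chi_\ell(\omega)=+1$ and $-1$. The arcs entering the three terminals at $\ell$ have total value at least $3$. Consider the cut around $b_\ell^-$, $o_\ell$ and the nodes $(\omega,\ell)$ with $\chi_\ell(\omega)=-1$. It shows that the arcs leaving the three terminals have total value at least $1-y^-$. Likewise, they have total value at least $1-y^+$. The edges at these terminals therefore cost at least
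\[
4-\min\{y^+,y^-\}=\frac72-\frac{e_\ell}2+\frac12|\chi_\ell^\intercal y_\ell| .
\]
The tree edges cost $\sum_wn_w(1+e_w+u_w)$, and $\sum_wn_w=2^d(d+1)$. Adding up,
\begin{equation}\label{eq:excess}
c^\intercal x-\Lambda\ge2^de_{w_0}+\sum_wn_wu_w+\frac12\sum_\ell|\chi_\ell^\intercal y_\ell| .
\end{equation}

If $w$ has parent $w'$ and sibling $\bar w$, Lemma~\ref{lem:reduced} at the nodes $(\omega,w')$ gives $\|(y_w-y_{w'})^+\|_1\le u_{\bar w}$. Write $y\coloneqq y_{w_0}$. For each leaf $\ell$,
\[
\|y_\ell-y\|_1=2\|(y_\ell-y)^+\|_1+\|y\|_1-\|y_\ell\|_1\le e_{w_0}+2\sum_wu_{\bar w},
\]
where $w$ runs over the nodes other than $w_0$ on the path from $\ell$ to $w_0$. When we sum over $\ell$, each $u_w$ occurs at most $n_w$ times. Together with~\eqref{eq:excess}, this gives
\[
\sum_\ell|\chi_\ell^\intercal y|\le\sum_\ell|\chi_\ell^\intercal y_\ell|+\sum_\ell\|y_\ell-y\|_1\le2(c^\intercal x-\Lambda).
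\]

For a uniformly random leaf, let $Z\coloneqq\chi_\ell^\intercal y$. Four-wise independence gives $\mathbb EZ^2=\|y\|_2^2$ and $\mathbb EZ^4\le3\|y\|_2^4$. By H\"older's inequality,
\[
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\|y\|_2}{\sqrt3}.
\]
The nonzero entries of $y$ are at least $1/m$, so $\|y\|_2^2\ge\|y\|_1/m\ge1/m$. Hence $c^\intercal x\ge\Lambda+2^d/(2\sqrt{3m})$.

Since $\frac1{2\sqrt3}-\frac3{16}>\frac1{10}$, comparison with~\eqref{eq:hypupper} yields
\[
\opt_m(G)-\opt_{HYP}(G)\ge\frac{2^d}{10\sqrt m}\ge\frac{\opt_{HYP}(G)}{10\sqrt m\,(d+5)} .
\]
The theorem follows from $d<28+4\log_2m$ and~\eqref{eq:orient}. \qed

\end{document}
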